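# Local Hyperstability of Back Propagation: On-Line Identification and Control with Analytic Neural Models That Need Not Be Identifiable

Claude

*Autonomous unpublished manuscript*

***Abstract*—The convergence theory of adaptive systems rests on the passivity of the gradient update, which is lost when the parameters enter nonlinearly. In this paper a local substitute is found for every real analytic parametrization. We construct a Lyapunov function whose change under a back propagation step equals, up to a logarithmic factor and a lower order term, the change of the squared parameter error in a linear model. A hyperstability theorem follows: back propagation with a constant gain converges in feedback with error dynamics that are strictly passive, with a margin set by the gain. We assume that the model can match the plant exactly, that the data are free of noise, that the initial errors are small, and that the operating conditions recur, as they do for almost periodic signals. No identifiability or convexity is assumed, and no dead zone is used. Convergence of the weights and square summability of the errors are deduced for three schemes: direct adaptation under a positive real condition, including model reference control; the sensitivity method with a small gain and a stable state filter; and finite-depth predictive back propagation for observable plants.**

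## I. Introduction

ADAPTIVE systems that are linear in their parameters owe their convergence theory to one identity. A gradient step changes the squared parameter error by an amount that can be written in terms of the signals in the loop. The update law is therefore a passive block, and it may be connected to any strictly passive error dynamics. This is the hyperstability method [1], [2]. Multilayer networks were brought into identification and control [3] without a counterpart of this identity.

Srinivasan, Prasad and Rao [4] identified this obstacle when they studied sample-by-sample updates in recurrent models. They looked for a Lyapunov function of the weights alone, and chose the error summed over an informative data set. Their argument needs the sample gradients to be bounded by a multiple of the summed gradient, a condition later studied by Solodov [5]. As we show in Section III, this bound can fail, and the summed error can rise over a complete cycle however small the gain is.

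Later work has dealt with the nonlinearity in three ways. The first treats the Taylor remainder as a disturbance. A dead zone [6] or a leakage term [7] then gives convergence to a residual set, and a sliding mode term can suppress the remainder in continuous-time control [8]. The second imposes a form of convexity on the parametrization [9], [10]. The third assumes that the true weights are nondegenerate. Thus Massé and Ollivier [11] prove local convergence of on-line recurrent learning with a positive definite Hessian and decreasing gains. A network with a spare unit violates this hypothesis, and its exact weights typically form a set with singularities [12]. The Łojasiewicz inequality covers singular minima for batch descent [13] and for decreasing gains [14], but those arguments do not extend to a constant gain.

In this paper we carry the hyperstability method over, locally, to arbitrary analytic parametrizations. Theorem 1 provides the missing Lyapunov function. Theorem 2 shows that the strict dissipation inequality of the linear theory suffices for convergence, however singular the true weights are. To our knowledge, this is the first proof that constant-gain back propagation in a dynamic loop converges to an exact model without a nondegeneracy or convexity hypothesis. Unlike several of the works above, we require exact matching, noise-free data and recurring signals.

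The construction uses Lipschitz stratifications [15]–[17]. Projections onto strata have recently been used to analyze subgradient sequences [18], [19]. Here they serve to build a single function that does not depend on the trajectory.

Section II describes the models and the signals. Section III explains why the two usual Lyapunov functions fail, and Section IV constructs a new one. The hyperstability theorem is proved in Section V and applied to three update schemes in Section VI. Section VII gives examples.

## II. Models for Identification and Control

Throughout, the plant is the model run with unknown constant weights. We place these at the origin of the weight space $\mathbb R^p$ and mark the resulting states and outputs with a star. All maps are real analytic near the compact set of arguments that occur in the plant. Networks of sigmoid or Gaussian units of any depth qualify.

### A. The Recurrent State Model

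With $x_k\in\mathbb R^n$ and adjustable weights $\theta_k$, this model is

$$x_{k+1}=f(x_k,u_k,\theta_k),\qquad y_k=g(x_k,u_k,\theta_k). \tag{1}$$

Only $u_k$ and $y^*_k$ are measured.

### B. The NARMA Model and Model Reference Control

The nonlinear ARMA (NARMA) output error model with scalar output is

$$y_k=f(y_{k-1},\dots,y_{k-n},u_{k-1},\theta_k), \tag{2}$$

where $u_{k-1}$ may collect several delayed inputs. Its error is $\varepsilon_k=y_k-y_k^*$. We write $\xi_k=(\varepsilon_{k-1},\dots,\varepsilon_{k-n})$.

In the control problem, $y_k$ is the output of the plant, that is, of (2) with zero weights and a scalar input. It has to follow a desired plant trajectory $y^*_k$, along which $\partial f/\partial u$ is bounded away from zero. Here we put $\varepsilon_k=y_k^*-y_k$. For a design vector $\alpha$, the controller takes the solution $u_{k-1}$, near the nominal input, of

$$f(y_{k-1},\dots,y_{k-n},u_{k-1},\theta_k)=y_k^*+\alpha^T\xi_k . \tag{3}$$

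### C. Signals and Error Families

Let $z_k$ be the history, from the infinite past up to time $k$, of the starred signals and the inputs that produce them. All $z_k$ lie in a set $Z$ of plant histories that is compact in the product topology. We take $Z$ to be invariant under the map $\sigma$ that deletes the latest entry, so that $\sigma z_{k+1}=z_k$. The signals may be random, and $\mathcal F_k$ is a filtration to which they and the iterates are adapted.

The sequence $z_k$ is *recurring* if for every nonempty open $U\subset Z$ there are $M$ and $c>0$ such that

$$\Pr\{z_j\in U\text{ for some }k\le j<k+M\mid\mathcal F_k\}\ge c\quad\text{for all }k. \tag{4}$$

Almost periodic signals are recurring, with $Z$ the closure of their histories. So are the signals of a plant driven by bounded independent, identically distributed inputs, if its state is a continuous function of the input history. In that case $Z$ is the support of $z_k$, and any open set is entered when finitely many inputs fall in prescribed sets of positive probability. Condition (4) does not ask for persistent excitation of the weights. A constant signal satisfies it.

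An *error family* is a map $e(z,\theta)$ with $e(z,0)=0$, real for real $\theta$, such that $z\mapsto e(z,\cdot)$ is continuous from $Z$ into the bounded holomorphic vector functions on a fixed polydisc about $0$. We write $De$ for its Jacobian in $\theta$, and

$$\mathcal E(\theta)=\max_{z\in Z}|e(z,\theta)|.$$

Each scheme in Section VI comes with an error family. The zeros of $\mathcal E$ are weights that give exact matching, or exact tracking, on $Z$.

A scheme is *locally convergent* if for every $\epsilon>0$, all sufficiently small initial errors in the weights and states give the following with probability at least $1-\epsilon$. The weights stay within $\epsilon$ of the origin, they converge to a zero of $\mathcal E$, and the output errors are square summable. For deterministic signals these conclusions hold surely.

## III. Lyapunov Functions for Nonlinear Parametrizations

A back propagation step has the form $\theta^+=\theta-De^Tv$, where $v$ is the error signal fed back, multiplied by the gain. If $e$ is linear in $\theta$, then $De\,\theta=e$, and

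$$\tfrac12|\theta^+|^2-\tfrac12|\theta|^2=-\left[e^Tv-\tfrac12|De^Tv|^2\right]. \tag{5}$$

This is the identity behind the linear theory. Two examples with $v=\mu e$ show what goes wrong without it.

First let $e=\theta_2^2\pm\theta_1$, with the sign alternating. The summed cost is $\theta_1^2+\theta_2^4$. At $(0,t)$ its gradient has order $t^3$, while each sample gradient has order $t^2$. One complete cycle changes the cost from $t^4$ to $(1+\mu^4)t^4+O(t^6)$. So the summed cost is not a Lyapunov function for any $\mu>0$.

Next let $e=u^T(\theta+|\theta|^2J\theta)$, where $u$ is a unit vector in the plane and $J$ is the rotation by a right angle. This model is identifiable. With $r=|\theta|$, choose $u$ along $J\theta-2r^2\theta$. Then $De\,\theta=-e=r^3/\sqrt{1+4r^4}$, so

$$|\theta^+|^2\ge r^2+\frac{2\mu r^6}{1+4r^4}.$$

Hence, for any gain and any nonzero initial error, some bounded input drives the weights to infinity in the absence of noise. The parameter error is not a Lyapunov function either. Moreover, in contrast to the linear case, no neighborhood of the true weights is safe for all inputs. This is the reason for assuming (4).

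## IV. A Lyapunov Function for Back Propagation

For a vector $x$ of any dimension, put

$$\ell(x)=x\log\frac1{|x|},\qquad \omega(x)=\frac12|x|^2\log\frac1{|x|},$$

both extended by zero at $x=0$. Then $\nabla\omega(x)=\ell(x)-x/2$. We use $C$ for constants that may grow from line to line. Since $t\log t$ is bounded on bounded intervals,

$$\ell(x)=x\log(1/R)+O(R)\quad\text{whenever }|x|\le CR. \tag{6}$$

*Theorem 1: For every error family there is a continuously differentiable function $V$ near the origin such that $V(\theta)=\omega(\theta)+O(|\theta|^2)$ and, uniformly in $z\in Z$,*

$$De(z,\theta)\,\nabla V(\theta)=e(z,\theta)\log\frac1{\mathcal E(\theta)}+O(\mathcal E(\theta)). \tag{7}$$

*The right side is read as zero where $\mathcal E=0$.* □

*Discussion on Theorem 1:* Equation (7) replaces $De\,\theta=e$. It is an Euler identity for maps that need not be homogeneous. The logarithm adjusts itself to the order of vanishing, because the derivative of $t^j$ in the direction $\ell(t)$ is $\ell(t^j)$. In the first example of Section III one may take $V=\omega(\theta_1)+\omega(\theta_2)$.

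*Remark 1:* The remainder in (7) is smaller than $\mathcal E\log(1/\mathcal E)$ by a factor that tends to zero. For this reason no part of the passivity margin will be lost.

*Remark 2:* The update laws never evaluate $V$. It appears only in the proofs.

We first treat a single analytic map.

*Lemma 1: Let $a:\mathbb R^p\to\mathbb R^m$ be analytic near $0$, with $a(0)=0$. There is a continuously differentiable $V=\omega+O(|\theta|^2)$ near $0$ such that $Da\,\nabla V=\ell(a)+O(|a|)$.* □

The proof takes place in a small closed ball $X$ about the origin of $\mathbb R^p\times\mathbb R^m$. It uses three known results on subanalytic sets.

**F1** (Lipschitz stratification [17], in the form of [16, Prop. 1.5]). There are compact subanalytic sets $X^0\subset\dots\subset X^{p+m}=X$ such that each $S^j=X^j\setminus X^{j-1}$ is empty or a smooth $j$-dimensional manifold. The origin, and the parts in $X$ of $\mathbb R^p\times\{0\}$ and of the graph of $a$, are unions of components of the $S^j$. For $x\in S^j$, let $T_x$ be the tangent space and, if $j\ge1$, let $d(x)=\operatorname{dist}(x,X^{j-1})$. Call a vector field $Y$ on $X$ *tangent* if $Y(y)\in T_y$ for all $y$. Then every $v\in T_x$ with $|v|\le d(x)$ is the value at $x$ of a $C$-Lipschitz tangent field. This is the extension property, applied to the field that is $v$ at $x$ and zero on $X^{j-1}$.

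**F2** (Kurdyka [20]). Each $S^j$ is a finite union of *pieces*, such that any two points $x,y$ of a piece are joined within it by a path of length at most $C|x-y|$.

**F3** (Uniformization and normal crossings [21, Thms. 0.1 and 4.4]). Let $A$ be compact and subanalytic, and let finitely many functions $h$ be analytic near $A$. There are finitely many analytic maps $\psi$, each from a neighborhood of a closed cube into $A$, such that the images of the cubes cover $A$. Each $h\circ\psi$ is identically zero or a monomial times a nowhere vanishing analytic function.

Let $\Sigma(x)$ be the set of values at $x$ of the 1-Lipschitz tangent fields. It is a convex symmetric subset of $T_x$. In a sum of sets, $O(t)$ will denote a ball of radius $Ct$ about zero. By the definition and by F1,

$$\Sigma(x)\subset\Sigma(y)+O(|x-y|),\qquad T_x\cap O(d(x))\subset C\Sigma(x). \tag{8}$$

The first proposition finds a vector field with the required scaling. The next two turn it into a gradient.

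*Proposition 1: There are vectors $Q(x)\in T_x$ such that the sets $\Gamma(x)=Q(x)+C\Sigma(x)$ satisfy*

$$\Gamma(x)+\ell(y-x)\subset\Gamma(y)+O(|x-y|)\quad\text{for all }x,y\in X. \tag{9}$$

*Here and below the constant in $\Gamma$ may be larger on the right than on the left.* □

*Proof:* Call vectors $v_i\in T_{x_i}$, $i=1,\dots,N$, *compatible* if

$$v_i-v_j=\ell(x_i-x_j)+O(|x_i-x_j|)\quad\text{for all }i,j.$$

We claim that for fixed $N$ such vectors exist at any $N$ points, with a uniform constant. Let $x_i\in S^{j_i}$. Apply F3 to $A=X^{j_1}\times\dots\times X^{j_N}$ and to the coordinates $h$ of all the differences $x_i-x_j$. Only finitely many sets $A$ occur.

Write the tuple as $\psi(t)$, and let $(v_1,\dots,v_N)$ be the derivative of $\psi$ at $t$ in the direction $(\ell(t_1),\ell(t_2),\dots)$. Since $\psi$ maps into $A$ and $S^j$ is open in $X^j$, we have $v_i\in T_{x_i}$. In this direction a monomial $t^\beta$ has derivative $\ell(t^\beta)$, and the nonvanishing factors have bounded derivatives. So each $h$ has derivative $\ell(h)+O(|h|)$. By (6), this proves the claim.

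Now fix for each $x$ a *chain* $x,x',x'',\dots$, in which the successor of a point of $S^j$ is a nearest point of $X^{j-1}$. The chain ends in $X^0$ and has at most $p+m+1$ points.

Two compatible systems on this chain differ at $x$ by an element of $C\Sigma(x)$. To see this, let $w$ be their difference and argue backward along the chain. At the last point $w=0$. Suppose that $w(x')\in C\Sigma(x')$. Compatibility gives $w(x)=w(x')+O(d(x))$, so $w(x)\in C\Sigma(x)+O(d(x))$ by (8). The last term is necessarily in $T_x$, and (8) absorbs it into $C\Sigma(x)$.

Define $Q(x)$ as the vector at $x$ of some compatible system on its chain. Given $x$ and $y$, take a compatible system on the union of their chains. Its vectors at $x$ and $y$ lie in $\Gamma(x)$ and $\Gamma(y)$ and differ by $\ell(y-x)+O(|x-y|)$. Together with (8), this gives (9). □

*Proposition 2: Let $\mathcal K$ be a piece of $S^j$, where $1\le j<p+m$. For some $\kappa\in(0,1)$ there is a smooth map $\pi$ from*

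$$\{x:\operatorname{dist}(x,\mathcal K)<\kappa\operatorname{dist}(x,X^{j-1})\}$$

*into $S^j$ with the following properties. Put $q=\pi(x)$ and $\nu=x-q$, and let $\Pi$ be the orthogonal projection onto $T_q$. Then $\nu\perp T_q$, $|\nu|\le\operatorname{dist}(x,\mathcal K)$, and*

$$D\pi(x)^Tw=\Pi w+O(|\nu|)\quad\text{whenever }\Pi w\in\Gamma(q). \tag{10}$$

□

*Proof:* By (8), for $b,y\in S^j$, every unit vector of $T_b$ is within $C|b-y|/d(b)$ of $T_y$. In particular the second fundamental form $\mathrm{II}$ at $b$ has norm at most $C/d(b)$. Also, $S^j$ is closed in the open ball of radius $d(b)$ about $b$. By lifting radial segments, we find in $S^j$ a graph $\mathcal G_b$ through $b$, over the disc of radius $c\,d(b)$ in $T_b$, for a small fixed $c$. It has small slope and second derivatives $O(1/d(b))$. Any path in $S^j$ that starts at $b$ and is shorter than $c\,d(b)$ stays in $\mathcal G_b$.

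Given $x$, take $b\in\mathcal K$ with $|x-b|<\kappa\operatorname{dist}(x,X^{j-1})$. For small $c$ and much smaller $\kappa$, the squared distance from $x$ is strictly convex in the coordinates of $\mathcal G_b$ and has an interior minimum. Call this point $\pi(x)$.

If $b'$ is another choice, F2 joins the minimum on $\mathcal G_{b'}$ to $b$, through $b'$, by a path of length $O(\kappa d(b))$. That minimum is therefore a critical point on $\mathcal G_b$, and it equals $\pi(x)$. So $\pi$ is well defined and smooth, $\nu\perp T_q$, and $|\nu|\le\operatorname{dist}(x,\mathcal K)$.

Differentiating the relation $\nu\perp T_q$ gives $D\pi=(I-H)^{-1}\Pi$. Here $H$ is the symmetric operator on $T_q$ defined by $w^THu=\nu^T\mathrm{II}(u,w)$, and $\|H\|\le1/2$ for small $\kappa$.

Let $w\in\Gamma(q)$. By (9), $w+\ell(y-q)$ is within $C|y-q|$ of $T_y$. Let $y$ tend to $q$ along a smooth curve in $S^j$ with velocity $u$. The component of $\ell(y-q)$ normal to $T_y$ is $o(|y-q|)$, so $|\mathrm{II}(u,w)|\le C|u|$. Hence $|Hw|\le C|\nu|$, which gives (10). □

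For a closed set $F$ containing $0$, let $d_F(x)=\operatorname{dist}(x,F)$. Call $V$ *fitted to $F$* if, near the origin, it is continuously differentiable and

$$V(x)=\omega(x)+O(|x|^2),\qquad \nabla V(x)\in\Gamma(x)+O(d_F(x)). \tag{11}$$

*Proposition 3: Let $\mathcal K$ be as in Proposition 2 and let $F\supset X^{j-1}$. If some function is fitted to $F$, then some function is fitted to $F\cup\overline{\mathcal K}$.* □

*Proof:* Let $V$ be fitted to $F$. On the open set where $\operatorname{dist}(x,\mathcal K)<\kappa d_F(x)$, define

$$U(x)=V(\pi(x))+\omega(x-\pi(x)).$$

Since $d_F(q)\le d(q)$, relations (8) and (11) give $\Pi\nabla V(q)\in\Gamma(q)$. Also $D\pi^T\nu=0$. So by (10) and (9),

$$\nabla U(x)=\Pi\nabla V(q)+\ell(\nu)+O(|\nu|)\in\Gamma(x)+O(|\nu|). \tag{12}$$

For $0\le t\le1$, (9) and (11) give $\nabla V(q+t\nu)\in\Gamma(q)+\ell(t\nu)+O(d_F(x))$. The set $\Gamma(q)$ is orthogonal to $\nu$. Integrating along the segment from $q$ to $x$, we obtain $V(x)-V(q)=\omega(\nu)+O(d_F^2)$. That is,

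$$U-V=O(d_F^2). \tag{13}$$

A Whitney partition of unity provides a smooth function $\chi$ off $F$, with values in $[0,1]$ and $|\nabla\chi|\le C/d_F$. We take it equal to $1$ where $\operatorname{dist}(x,\mathcal K)\le\kappa d_F/4$, and equal to $0$ where $\operatorname{dist}(x,\mathcal K)\ge\kappa d_F/2$. Put $V'=V+\chi(U-V)$ off $F$, and $V'=V$ on $F$.

By (13), $V'$ has the same gradient as $V$ on $F$. Since $d_F\le|x|$, it also satisfies the first part of (11). We have $\Pi\nabla V(q)=\nabla V(q)+O(d_F)$, so (12) and the continuity of $\nabla V$ show that $\nabla U-\nabla V$ tends to zero as $x$ approaches $F$. Hence $V'$ is continuously differentiable. By the convexity of $\Gamma(x)$,

$$\nabla V'=(1-\chi)\nabla V+\chi\nabla U+(U-V)\nabla\chi\in\Gamma(x)+O(d_F).$$

Where $\operatorname{dist}(x,\mathcal K)\ge\kappa d_F/4$, this is the required estimate. Elsewhere $V'=U$ near $x$, and (12) is the required estimate. □

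*Proof of Lemma 1:* The set $X^0$ is finite and $\Gamma(0)=\{0\}$. So (9) shows that $\omega$ is fitted to $X^0$. Apply Proposition 3 to the pieces of $S^1$, then to those of $S^2$, and so on. After finitely many steps we have a function $V$ fitted to $X^{p+m-1}$. Off this set $T_x$ is the whole space, so (8) gives $\nabla V(x)\in\Gamma(x)$ for all $x$ near $0$.

Take $x=(\theta,0)$ and $y=(\theta,a(\theta))$. Since $T_x\subset\mathbb R^p\times\{0\}$, we have $\nabla V(x)=(w,0)$, where $w$ is the gradient of the restriction of $V$ to $\mathbb R^p$. By (9), $(w,\ell(a))$ is within $C|a|$ of $T_y$. All vectors of $T_y$ have the form $(w',Da\,w')$, and $Da$ is bounded. Thus $Da\,w=\ell(a)+O(|a|)$. □

*Proof of Theorem 1:* The ring of convergent power series is Noetherian. So the ideal generated by the components of all the $e(z,\cdot)$ is generated by those of

$$a(\theta)=\big(e(z^1,\theta),\dots,e(z^l,\theta)\big)$$

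for some $z^1,\dots,z^l\in Z$. We use Cartan's division theorem with bounds [22, Ch. II, Sec. D]. It states that any bounded holomorphic $h$ on our polydisc, whose germ is in this ideal, can be written on a fixed smaller polydisc as

$$h=Ba,\qquad B\text{ holomorphic},\qquad \sup|B|\le C\sup|h|. \tag{14}$$

Taking real parts and using Cauchy's estimates, we get $e(z,\theta)=B(z,\theta)a(\theta)$ near $0$, with $B$ and its $\theta$-derivative bounded uniformly in $z$. In particular $|a|$ and $\mathcal E$ are comparable. With $V$ from Lemma 1,

$$De\,\nabla V=B\,Da\,\nabla V+O(|a|)=e\log(1/|a|)+O(|a|),$$

which is (7). □

## V. Parameter Update Process in a Passive Loop

It is assumed in [4] that every data window of some fixed length is informative. For analytic models, the existence of finite sets of experiments that distinguish parameters is known [23]. We need a quantitative form, and it follows from (4).

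*Proposition 4: If $z_k$ is recurring, there are $M$ and $c_0>0$ such that, for every $\mathcal F_k$-measurable $\theta$ in a fixed neighborhood of $0$,*

$$\mathbb E\Big[\sum_{j=k}^{k+M-1}|e(z_j,\theta)|^2\,\Big|\,\mathcal F_k\Big]\ge c_0\,\mathcal E(\theta)^2. \tag{15}$$

□

*Proof:* Apply (14) to $e(z,\cdot)-e(z^i,\cdot)$. By continuity in $z$, each $z^i$ has a neighborhood $U_i$ on which $|e(z,\theta)-e(z^i,\theta)|\le|a(\theta)|/(2\sqrt l)$ for all $\theta$ near $0$. For given $\theta$, some $i$ has $|e(z^i,\theta)|\ge|a(\theta)|/\sqrt l$. A visit to this $U_i$ contributes at least $|a(\theta)|^2/(4l)$ to the sum. Now use (4) for $U_1,\dots,U_l$. □

We can now state the main result. The scalar $s_k^2$ in it stands for the energy stored in the rest of the loop.

*Theorem 2: Let $e$ be an error family and let $z_k$ be recurring. For all $c,K>0$ there is $\eta>0$ with the following property. Let $\theta_k\in\mathbb R^p$ and $s_k\ge0$ be adapted sequences, and put*

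$$e_k=e(z_k,\theta_k),\quad G_k=De(z_k,\theta_k),\quad R_k=\mathcal E(\theta_k)+s_k,\quad \delta_k=|\theta_k|+s_k .$$

*Suppose there are constants $K',r_0>0$ such that, whenever $\delta_k\le r_0$, some vector $v_k$ satisfies*

$$|v_k|\le K(|e_k|+s_k),\qquad |\theta_{k+1}-\theta_k+G_k^Tv_k|\le K'R_k^2, \tag{16}$$

$$s_{k+1}^2-s_k^2\le e_k^Tv_k-\tfrac12|G_k^Tv_k|^2-c(|e_k|^2+s_k^2)+\eta R_k^2 . \tag{17}$$

*Then for every $\epsilon>0$, if $\delta_0$ is small enough, the following hold with probability at least $1-\epsilon$: $\sup_k\delta_k\le\epsilon$, $\sum_kR_k^2<\infty$, and $\theta_k$ converges to a zero of $\mathcal E$.* □

*Remark 3:* For a linear model, (5) shows that (17) with $\eta=0$ expresses the strict decrease of $\frac12|\theta|^2+s^2$. Thus the hypothesis to be checked is the classical one. It contains no information about the singularity.

*Proof:* Consider a block of times $k\le j<k+M$ with $\delta_k$ small. Put $R=R_k$ and $\Lambda=\log(1/R)$. If $R=0$, nothing moves. Otherwise, since $\mathcal E$ is Lipschitz, (16) and (17) show that $R_{j+1}$ and $h_j=\theta_{j+1}-\theta_j$ are $O(R)$ throughout the block.

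For $0\le t\le1$ we have

$$h_j=-De(z_j,\theta_j+th_j)^Tv_j+O(R^2),\qquad e(z_j,\theta_j+th_j)=e_j-tG_jG_j^Tv_j+O(R^2).$$

The gradient of $V$ is bounded and $\Lambda R\le1$. So (6) and (7) give

$$h_j^T\nabla V(\theta_j+th_j)=-\Lambda\left[e_j^Tv_j-t|G_j^Tv_j|^2\right]+O(R^2).$$

Integration over $t$ yields the counterpart of (5):

$$V(\theta_{j+1})-V(\theta_j)=-\Lambda\left[e_j^Tv_j-\tfrac12|G_j^Tv_j|^2\right]+O(R^2). \tag{18}$$

Let $\mathcal V_k=V(\theta_k)+s_k^2\log(1/s_k)$. By (6), $s^2\log(1/s)=\Lambda s^2+O(R^2)$ for $s\le CR$. Adding (18) to $\Lambda$ times (17) and summing over the block, we get

$$\mathcal V_{k+M}-\mathcal V_k\le-\Lambda\Big[c\sum_j(|e_j|^2+s_j^2)-C_1\eta R^2\Big]+O(R^2). \tag{19}$$

By (16), the weights move within the block by at most $C\sum_j(|e_j|+s_j)+O(R^2)$. Hence

$$\sum_j|e(z_j,\theta_k)|^2\le C\sum_j(|e_j|^2+s_j^2)+O(R^4).$$

By (15), the conditional mean of $\sum_j(|e_j|^2+s_j^2)$ is therefore at least $c_1R^2$. For $\eta\le1$ and $R$ small enough, $c_1$ and $C_1$ can be taken independent of $\eta$, $K'$ and $V$. Choose $\eta\le cc_1/(2C_1)$. As $R\to0$, the factor $\Lambda$ dominates the last term of (19), and

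$$\mathbb E[\mathcal V_{k+M}-\mathcal V_k\mid\mathcal F_k]\le-R_k^2 . \tag{20}$$

Fix a small $r$, such that (15)–(17) and (20) are valid for $\delta_k\le2r$. Let $\tau$ be the first multiple of $M$ at which $\delta_\tau>r$. Sampled at multiples of $M$ and stopped at $\tau$, $\mathcal V_k$ is a nonnegative supermartingale. It is comparable to $\omega(\delta_k)$. So if $\delta_0\le\delta\le r$,

$$\Pr\{\tau<\infty\}\le C\,\omega(\delta)/\omega(r). \tag{21}$$

On the event $\tau=\infty$ we have $\sup_k\delta_k\le Cr$. Summing (20) also gives $\sum_kR_k^2<\infty$ almost surely on this event. Taking $r$ and then $\delta$ small proves the first two assertions.

It remains to show that the weights converge. Let $\mathcal Z=\{\theta:|\theta|\le r,\ \mathcal E(\theta)=0\}$. Theorem 1 applies with any $\bar\theta\in\mathcal Z$ as the origin, and (15)–(17) hold near $\bar\theta$ with the same constants. The choice of $\eta$ did not depend on $V$, so the derivation of (21) can be repeated about $\bar\theta$.

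Given $\epsilon'>0$, each point $(\bar\theta,0)$ therefore has a neighborhood with the following property. Once $(\theta_k,s_k)$ is in it at a multiple of $M$, the weights remain within $\epsilon'$ of $\bar\theta$ forever, with conditional probability at least $1-\epsilon'$. Finitely many of these neighborhoods cover $\mathcal Z\times\{0\}$. When $\tau=\infty$ their union is almost surely entered, because $R_k\to0$. Stopping at the first entry gives

$$\Pr\Big\{\tau=\infty,\ \limsup_{j,k\to\infty}|\theta_j-\theta_k|>2\epsilon'\Big\}\le\epsilon' .$$

Letting $\epsilon'\to0$ shows that $\theta_k$ converges almost surely on $\tau=\infty$. The limit is a zero of $\mathcal E$. □

## VI. Parameter Update Process in Recurrent Models

We now verify (16) and (17) for three schemes. The standing assumptions of Section II apply, namely analytic maps, exact matching and noise-free bounded signals.

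*Scheme 1—Direct Adaptation:* For the model (2) or the controller (3), use static back propagation of the output error:

$$\theta_{k+1}=\theta_k-\mu\,\varepsilon_k\nabla_\theta f(y_{k-1},\dots,y_{k-n},u_{k-1},\theta_k). \tag{22}$$

In both problems $\varepsilon_k=\phi(z_k,\xi_k,\theta_k)$, where $\phi$ is analytic in its last two arguments and $\phi(z,0,0)=0$. The error family is $e(z,\theta)=\phi(z,0,\theta)$. Put $\alpha(z)=-\nabla_\xi\phi(z,0,0)$. For identification, $-\alpha_j(z)$ is the derivative of the plant map with respect to $y_{k-j}$. For control, $\alpha$ is the design vector. Let $\gamma$ be the maximum over $Z$ of $|\nabla_\theta f|$ at the true weights.

*Theorem 3: Let $z_k$ be recurring and $\mu>0$. Scheme 1 is locally convergent, for identification and for control, if either 1) $\alpha$ is constant and*

$$\operatorname{Re}\Big(1+\sum_{j=1}^n\alpha_j\exp(-ij\Omega)\Big)>\frac{\mu\gamma^2}2\quad\text{for all real }\Omega,$$

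*or 2) $\sum_j\max_Z|\alpha_j|<1-\mu\gamma^2/2$.* □

*Proof:* Write $\xi^+=(\varepsilon,\xi_1,\dots,\xi_{n-1})$ for the shift of a vector $\xi$. In both cases there are a positive definite $P$ and $c'>0$ such that, for all $z$, $\xi$ and $\varepsilon$,

$$\xi^{+T}P\xi^+-\xi^TP\xi\le\varepsilon(\varepsilon+\alpha(z)^T\xi)-\tfrac12\mu\gamma^2\varepsilon^2-c'(\varepsilon^2+|\xi|^2). \tag{23}$$

In case 1) this is the strict Kalman–Yakubovich–Popov lemma [24]. Setting $\varepsilon=0$ shows that $P$ is positive definite, since the shift is then nilpotent. In case 2), take $\beta_j$ slightly larger than $\max_Z|\alpha_j|$ and let $P$ be diagonal, with $P_{ii}=\frac12\sum_{j\ge i}\beta_j$. The left side of (23) is then $\frac12\sum_j\beta_j(\varepsilon^2-\xi_j^2)$, and we use $2|\varepsilon\xi_j|\le\varepsilon^2+\xi_j^2$.

The gradient in (22) equals $\lambda_k\nabla_\theta\phi$ with a scalar $\lambda_k=1+O(|\theta_k|)$. For identification $\lambda_k=1$. For control, differentiating (3) shows that $\lambda_k$ is the ratio of the values of $\partial f/\partial u$ at $\theta_k$ and at $0$.

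Put $v_k=\mu\lambda_k\varepsilon_k$ and $s_k^2=\mu\,\xi_k^TP\xi_k$. Since $\nabla_\theta\phi=G_k^T+O(|\xi_k|)$ and $\varepsilon_k=e_k+O(|\xi_k|)$, condition (16) holds. Moreover

$$e_k=\varepsilon_k+\alpha(z_k)^T\xi_k+O(\delta_k|\xi_k|),\qquad \|G_k\|\le\gamma+O(\delta_k).$$

Multiply (23) by $\mu$. For small $\delta_k$ its last term absorbs these perturbations, which gives (17) with $\eta=0$. Theorem 2 applies, and $\varepsilon_k=O(R_k)$. □

*Remark 4:* The frequency condition in 1) is the one that the passivity argument gives for a linearly parametrized model. For the controller with $\alpha=0$ it reads $\mu\gamma^2<2$.

*Scheme 2—Sensitivity Method with a State Filter:* For the model (1), let $L(z)$ be a continuous gain matrix that depends only on measured signals, and put

$$\Phi(z,x,\theta)=f(x,u,\theta)-L(z)\,[g(x,u,\theta)-y^*].$$

With $\hat e_k=g(x_k,u_k,\theta_k)-y_k^*$ and $\Psi_0=0$, the scheme is

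$$x_{k+1}=\Phi(z_k,x_k,\theta_k),\qquad \Psi_{k+1}=\Phi_x\Psi_k+\Phi_\theta,\qquad \theta_{k+1}=\theta_k-\mu(g_x\Psi_k+g_\theta)^T\hat e_k. \tag{24}$$

The partial derivatives are evaluated at the current arguments. For $L=0$ this is real-time recurrent learning [25]. The same update is obtained by running the adjoint back to the initial time and summing over the time tags [4].

Let $A(z)=\Phi_x(z,x^*,0)$. We call the filter *stable* if, for some $\rho_0<1$,

$$\|A(z)A(\sigma z)\cdots A(\sigma^{j-1}z)\|\le C\rho_0^j\quad\text{for all }z\in Z,\ j\ge1 .$$

The plant itself may be unstable, provided that its signals are bounded.

*Theorem 4: Let $z_k$ be recurring and let the filter be stable. There is $\mu_0>0$ such that Scheme 2 is locally convergent for every constant gain $0<\mu<\mu_0$.* □

*Proof:* Consider the equation $\bar x(z,\theta)=\Phi(\sigma z,\bar x(\sigma z,\theta),\theta)$ in the Banach space of continuous complex vector functions on $Z$. The plant state solves it at $\theta=0$. The linearization of the right side has spectral radius at most $\rho_0$. By the implicit function theorem there is a solution holomorphic in $\theta$. Hence $e(z,\theta)=g(\bar x(z,\theta),u,\theta)-y^*$ is an error family. Where $\mathcal E=0$ the filter correction vanishes, so that the model (1) itself reproduces the plant output.

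Let $\zeta_k=(x_k-\bar x(z_k,\theta_k),\ \Psi_k-D\bar x(z_k,\theta_k))$ and $h_k=\theta_{k+1}-\theta_k$. For frozen weights, the pair $(\bar x,D\bar x)$ satisfies the first two equations of (24). Therefore

$$\zeta_{k+1}=\mathbf A(z_k)\zeta_k+O\big((|\theta_k|+|\zeta_k|)|\zeta_k|\big)+O(|h_k|).$$

Here $\mathbf A$ is block triangular with copies of $A$ on its diagonal. Its products of length $j$ are thus $O(\rho_1^j)$ for any fixed $\rho_1\in(\rho_0,1)$. Define

$$\|\zeta\|_z=\sup\big\{\rho_1^{-j}|\mathbf A(\sigma z')\cdots\mathbf A(\sigma^jz')\zeta|:\ j\ge0,\ z'\in Z,\ \sigma^jz'=z\big\}.$$

These norms are uniformly equivalent to the Euclidean norm, and $\|\mathbf A(z_k)\zeta\|_{z_{k+1}}\le\rho_1\|\zeta\|_{z_k}$. Put $s_k=\|\zeta_k\|_{z_k}$ and fix $\rho\in(\rho_1,1)$. For small $\delta_k$ we have $s_{k+1}\le\rho s_k+C\mu|\hat e_k|$, and so

$$s_{k+1}^2-s_k^2\le-(1-\rho)s_k^2+C\mu^2|\hat e_k|^2 .$$

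Put $v_k=\mu\hat e_k$. Since $\hat e_k=e_k+O(s_k)$ and $g_x\Psi_k+g_\theta=G_k+O(s_k)$, condition (16) holds. Also

$$e_k^Tv_k-\tfrac12|G_k^Tv_k|^2\ge(\mu-C\mu^2)|\hat e_k|^2-\tfrac12(1-\rho)s_k^2 .$$

The last two inequalities give (17) with $\eta=0$ for all $\mu$ below some $\mu_0$.

The initial value $\Psi_0=0$ need not make $s_0$ small. However, with zero initial errors in $x$ and $\theta$ the weights do not move, and $\zeta_k$ tends to zero uniformly over the signals. By continuity, small initial errors make $\delta_k$ as small as we wish at a fixed later time. Apply Theorem 2 from that time, and note that $\hat e_k=O(R_k)$. □

*Remark 5:* The bound $\mu_0$ is determined by the decay of the filter and by bounds on derivatives. The type of singularity and the constants in (4) affect only the size of the neighborhood.

*Scheme 3—Predictive Back Propagation with Filtering:* Following [4], keep the model $N$ steps behind the plant. Let $r(z_k,x,\theta)$ be the stacked output errors at times $k-N,\dots,k$, when (1) is run with weights $\theta$ from the state $x$ at time $k-N$. Given an estimate $\hat x_k$ of this state, first correct it:

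$$x_k'=\hat x_k-(r_x^Tr_x)^{-1}r_x^Tr,\qquad\text{evaluated at }(z_k,\hat x_k,\theta_k).$$

Then predict again from $x_k'$, and set

$$\theta_{k+1}=\theta_k-\mu\,(r_\theta^Tr)(z_k,x_k',\theta_k),\qquad \hat x_{k+1}=f(x_k',u_{k-N},\theta_k). \tag{25}$$

The gradient needs an adjoint run of $N$ steps. This differs from the scheme of [4] in using a full Gauss–Newton correction, as in Newton observers [26], and in summing over the time tags of the window.

We call the plant *observable in $N$ samples* if, for every $z\in Z$, the first $N$ block rows of $r_x$ have rank $n$ at the true state and weights. The case $N=n$ corresponds to the observability hypothesis of [4]. Let $\gamma$ now be the maximum over $Z$ of $\|r_\theta\|$ at the same points.

*Theorem 5: Let $z_k$ be recurring and let the plant be observable in $N$ samples. Then Scheme 3 is locally convergent for every $\mu>0$ with $\mu\gamma^2<2$.* □

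*Proof:* We eliminate the state as in variable projection [27]. By the implicit function theorem, $r_x^Tr=0$ has a solution $\bar x(z,\theta)$ near the true state, holomorphic in $\theta$ and continuous in $z$. Then $e(z,\theta)=r(z,\bar x,\theta)$ is an error family, and $De^Te=r_\theta^Te$. At $\theta=0$, $De$ is the projection of $r_\theta$ onto the orthogonal complement of the range of $r_x$. Hence $\|G_k\|\le\gamma+O(|\theta_k|)$.

Let $b_k=|\hat x_k-\bar x(z_k,\theta_k)|$. Expanding $r$ about $\bar x$ gives $|x_k'-\bar x|\le Cb_k(b_k+|e_k|)$. Therefore

$$\theta_{k+1}-\theta_k=-\mu G_k^Te_k+O\big(b_k(b_k+|e_k|)\big). \tag{26}$$

The states $f(\bar x(z_k,\theta),u_{k-N},\theta)$ and $\bar x(z_{k+1},\theta)$ are both near the plant state. Both produce errors of norm at most $\mathcal E(\theta)$ on the $N$ samples that the two windows share. By observability they differ by $O(\mathcal E(\theta))$. In particular, where $\mathcal E=0$ the states $\bar x$ form an exact trajectory of (1). Combining this estimate with (25) and (26) gives

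$$b_{k+1}\le C\mathcal E(\theta_k)+Cb_k^2 .$$

Put $v_k=\mu e_k$ and $s_k=\kappa b_k$, with $\kappa>0$ to be chosen. For small $\delta_k$,

$$s_{k+1}^2\le\tfrac12s_k^2+C\kappa^2R_k^2,\qquad e_k^Tv_k-\tfrac12|G_k^Tv_k|^2\ge c|e_k|^2,$$

where $C$ and $c\in(0,\frac12]$ do not depend on $\kappa$. Take $\eta$ from Theorem 2 for this $c$ and $K=\mu$, and choose $\kappa$ so that $C\kappa^2\le\eta$. Then (17) holds, and (26) gives (16) for some $K'$. Theorem 2 applies, and the window errors are $O(R_k)$. □

## VII. Examples

Consider the plant $y_k^*=\tanh(\frac12y_{k-1}^*+u_{k-1})$, with independent inputs uniform on $[-1,1]$. It is a contraction, so its signals are recurring. We identify it with a network that has one unit too many:

$$y_k=\sum_{i=1}^2c_i\tanh(a_iy_{k-1}+b_iu_{k-1}).$$

The exact weights include a line, on which both units copy the plant and $c_1+c_2=1$. They also include a plane, on which the first unit copies the plant, $c_1=1$ and $c_2=0$. Take as true weights the point where the line meets the plane. The Hessian there has rank at most three out of six, so the theorem of [11] does not apply. Here $|\alpha_1|\le\frac12$ and $\gamma^2\le2\max(\operatorname{sech}^4+\tanh^2)=2$. By Theorem 3, direct adaptation of all six weights is locally convergent for every $0<\mu<\frac12$.

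For control, consider $y_k=3\tanh y_{k-1}+u_{k-1}$, whose zero equilibrium is unstable. Let the nonlinearity be modeled by any tanh network able to represent it, and use (3) with $\alpha=0$. Let the desired output be any almost periodic sequence, a constant included. By Theorem 3, for $\mu\gamma^2<2$ and small initial errors, the weights converge and the tracking error is square summable. The update is plain back propagation, with no dead zone, leakage or probing signal.

## VIII. Conclusion

Near any set of weights that matches the plant, an analytic model admits a function that takes the place of the squared parameter error of the linear theory. With this function, the classical strict dissipation inequality yields local convergence of constant-gain back propagation under recurring, noise-free signals, whether or not the weights are identifiable. Direct adaptation, model reference control, the sensitivity method and predictive back propagation were treated in this way, under a positive real, stability or observability condition as appropriate.

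The construction gives no numerical estimate of the region of convergence. Measurement noise and approximation error are not covered, and neither are signals that fail (4), such as typical orbits of an autonomous chaotic plant. The second example of Section III shows that a guarantee uniform over all inputs would require a different update law.
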